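# On the Non-Convergence of Soft-Max Policy Gradient in Multi-Agent Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft-max policy gradient is a basic learning rule in multi-agent reinforcement learning. The main multi-agent theorem of Bernasconi, Cacciamani, Fioravanti, Gatti, and Trovò states that its mean dynamics admit no asymptotically stable closed set of fully mixed strategy profiles. We give a short proof. After multiplication by the squared soft-max normalizers, the vector field on the parameters is a sum of *shears*, and a shear has zero divergence. This gives an invariant volume, and Fatou's lemma completes the argument. The proof covers any number of agents and excludes attracting sets even without Lyapunov stability. It also corrects the volume used in the original argument. As a complement, we give short proofs of the convergence rate and of the description of *bad initializations* against a fixed opponent.

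## KEYWORDS

Evolutionary Game Theory; Policy Gradient; Multiagent Learning; Volume Preservation

## 1 INTRODUCTION

In Multi-Agent Reinforcement Learning (MARL), each agent adapts to opponents who are themselves adapting. An algorithm that solves every stationary problem may therefore fail to settle in a game. Evolutionary game theory studies this failure through the differential equation that describes the algorithm's mean behavior.

For the Replicator Dynamics (RD), the classical obstruction is a conserved volume, which prevents an open set of strategy profiles from collapsing onto a smaller interior set. This approach appears in the works by Eshel and Akin [4], Hofbauer [7], and Ritzberger and Weibull [10]. Boone and Piliouras [3] use a cancellation by antisymmetry to allow zero-sum self-interactions. Flokas et al. [5] treat follow-the-regularized-leader by working in the space of scores. More recently, Geng et al. [6] find a weighted invariant volume for actor–critic dynamics in stochastic games. In a single-state game, their conservative dynamics reduce to RD.

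These results do not cover the Soft-max Policy Gradient Dynamics (SPGD), in which the velocity of an agent's parameters depends on her own strategy even in a normal-form game. Bernasconi et al. [2] view SPGD as RD with a non-linear fitness. Their analysis culminates in the theorem that no closed interior set is asymptotically stable [2, Theorem 5.7]. Their argument divides the field by the product of all the action probabilities, expands its directional derivatives on the simplex, and sums them [2, Lemma 5.6]. It then refers to the proof of [10, Proposition 6] for the step from volume to instability. We know of no other earlier argument for this theorem. All our references to [2] concern the workshop version.

**Original Contributions.** We prove this theorem and the volume lemma behind it, using only Liouville's theorem and Fatou's lemma. The plan of finding an invariant volume in logarithmic coordinates comes from the works above. Our contribution is the choice of weight and the decomposition into shears, which removes the divergence calculation. The weight differs from the one in [2], which is in general not invariant (Section 4.2). **The complete proof consists of Section 3 and Appendix A.**

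Section 5, which the main proof does not use, applies the same coordinates to the best-response results [2, Theorems 4.2, 4.4, and 4.5].

## 2 PRELIMINARIES

**Game Theory.** There are $n$ agents, each with $m\ge 2$ actions. Agent $i$ plays a strategy $\mathbf x^{(i)}$ in the simplex $\Delta^m$ of probability vectors in $\mathbb R^m$. The vector $\mathbf u^{(i)}\in\mathbb R^m$ lists the expected payoffs of her actions. We use only the fact that $\mathbf u^{(i)}$ is a smooth, bounded function of the *other* agents' strategies. The setting of [2, Theorem 5.7] is $n=2$, with strategies $\mathbf x,\mathbf y$ and payoffs $\mathbf u^{(1)}=A\mathbf y$, $\mathbf u^{(2)}=B\mathbf x$ for arbitrary matrices $A,B$. We write $\mathbf e_k$ for the $k$-th basis vector, and drop the superscript when one agent is fixed.

**Dynamical Systems.** A non-empty compact set $K$ is *attracting* if it has an open neighborhood $U$ such that every trajectory starting in $U$ eventually enters, and stays in, each neighborhood of $K$. It is *asymptotically stable* if it is both attracting and Lyapunov stable.

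We use Liouville's theorem in the following form. Let $F$ be a smooth, bounded vector field on a Euclidean space, with flow $\phi_t$, and let $\rho$ be a smooth positive function. If $\operatorname{div}(\rho F)=0$, then the measure $\mu(S)=\int_S\rho$ satisfies $\mu(\phi_t(S))=\mu(S)$ for every Borel set $S$ and every $t\in\mathbb R$.

A *shear* is a field $g\,\mathbf v$, where $\mathbf v$ is a fixed vector and $g$ is a smooth scalar function that is constant on lines parallel to $\mathbf v$. Its divergence is $\partial_{\mathbf v}g=0$.

## 3 SOFT-MAX POLICY GRADIENT DYNAMICS IN PARAMETER SPACE

Let $\Psi(\mathbf x)=\operatorname{diag}(\mathbf x)-\mathbf x\mathbf x^\top$. Under SPGD [2, Equations (10) and (14)], each agent follows

$$\dot x_k=\eta\tau\,x_k\Big((\Psi(\mathbf x)\mathbf u)_k-\mathbf x^\top\Psi(\mathbf x)\mathbf u\Big),\qquad\text{that is,}\qquad \dot{\mathbf x}=\eta\tau\,\Psi(\mathbf x)^2\mathbf u. \tag{1}$$

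Here $\eta>0$ is the learning rate and $\tau>0$ is the inverse temperature. We rescale time so that $\eta\tau=1$.

Let $H=\{\boldsymbol\theta\in\mathbb R^m:\sum_k\theta_k=0\}$. The soft-max map

$$x_k=\frac{e^{\theta_k}}{Z(\boldsymbol\theta)},\qquad Z(\boldsymbol\theta)=\sum_k e^{\theta_k},$$

is a diffeomorphism from $H$ onto $\operatorname{int}\Delta^m$, with inverse $\theta_k=\log x_k-\frac1m\sum_h\log x_h$. Its Jacobian is $\Psi(\mathbf x)$, and $\Psi(\mathbf x)\mathbf u\in H$. Hence, in the interior, Equation (1) is the image of the parameter dynamics $\dot{\boldsymbol\theta}=\Psi(\mathbf x)\mathbf u$ on $H$.

The vector $\Psi(\mathbf x)\mathbf u$ has the pairwise-comparison form familiar from RD [11], namely $(\Psi(\mathbf x)\mathbf u)_j=\sum_k x_jx_k(u_j-u_k)$. Grouping the terms by pairs of actions gives

$$\dot{\boldsymbol\theta}=\frac{1}{Z(\boldsymbol\theta)^2}\sum_{j<k}(u_j-u_k)\,e^{\theta_j+\theta_k}\,(\mathbf e_j-\mathbf e_k). \tag{2}$$

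We denote by $F$ the field on $H^n$ obtained by writing Equation (2) for every agent. It is smooth and bounded, so its flow $\phi_t$ is defined for all $t\in\mathbb R$.

## 4 MULTI-AGENT PROBLEM ANALYSIS

### 4.1 Volume and Convergence

Each term of the sum in Equation (2) raises one parameter and lowers another by the same amount. Its coefficient depends on these two parameters only through their sum, so the term is a shear. To obtain a divergence-free field, it suffices to clear the denominators.

**Lemma 4.1.** *The flow of SPGD on $H^n$ preserves the measure $\mu$ with density*

$$\rho=\prod_{i=1}^n Z(\boldsymbol\theta^{(i)})^2 .$$

If a compact set attracted one of its neighborhoods, then by invariance the neighborhood could have no more volume than the set itself. This is impossible, which gives the main theorem.

**Theorem 4.2.** *In every game, no non-empty closed subset of $(\Delta^m)^n$ contained in $(\operatorname{int}\Delta^m)^n$ is attracting for SPGD. In particular, no such set is asymptotically stable.*

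For $n=2$, these statements give [2, Lemma 5.6 and Theorem 5.7]. Both are proved in Appendix A.

### 4.2 Comparing the Volumes of SPGD and RD

Let $P=\prod_{i,k}x^{(i)}_k$. Up to a constant factor, Lebesgue measure on $H^n$ corresponds to the density $1/P$ on the strategy space, which is the classical invariant volume of RD. On $H$ we have $\prod_kx_k=Z^{-m}$, and so $\rho=P^{-2/m}$. In strategy coordinates, the measure of Lemma 4.1 therefore has density proportional to

$$P^{-1-2/m}.$$

The proof of [2, Lemma 5.6] asserts that $1/P$ is invariant for SPGD as well. This fails already for $n=m=2$. Write $p=x_1$ and $q=y_1$, and take $A=\begin{pmatrix}1&1\\0&0\end{pmatrix}$ and $B=0$. Equation (1) becomes $\dot p=2p^2(1-p)^2$, $\dot q=0$, and

$$\operatorname{div}\frac{(\dot p,\dot q)}{P}=\frac{2(1-2p)}{q(1-q)},$$

which is not identically zero. Thus the statement of that lemma is true, but it requires a different density.

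## 5 BEST-RESPONSE PROBLEM ANALYSIS

Now let a single agent learn against fixed opponents, so that $\mathbf u$ is constant. Assume that action $j$ is the unique best response. Define the gaps $d_k=u_j-u_k$ and the loss $V=u_j-\mathbf x^\top\mathbf u=\sum_kd_kx_k$.

**Theorem 5.1.** *If $\mathbf x(0)\in\operatorname{int}\Delta^m$, then $V$ is strictly decreasing and $\mathbf x(t)\to\mathbf e_j$. Moreover, for every $c\in(0,1)$ and $C_0>0$, and all sufficiently large $t$,*

$$V(t)\le\frac1{c^2t+C_0}.$$

The proof uses the variables $e^{-\theta_k}$, which Barzdukas et al. [1, Appendix A] also use to prove convergence of this flow. The rate follows from the differential inequality of Mei et al. [9] and Walton [12]. Conservation of $\sum_k\theta_k$ is likewise a known tool in this setting, see, *e.g.*, Lattimore [8]. The invariant regions of [2, Lemmas A.1–A.3] are not needed.

To recover [2, Theorem 4.4], take payoffs in $[0,1]$, $\tau=1$, $\xi=\min_{k\ne j}d_k$, and $c=(m-\xi)/(m+\xi)$, and replace $t$ with $\eta t$. The restriction to large $t$ is implicit in the proof in [2] and cannot be removed. Without it, $V(t)\le1/(c^2t)$ would hold for every initialization. However, sub-optimal vertices are rest points, so trajectories starting close to them can stay close for arbitrarily long.

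Call an interior strategy a *bad initialization* if some ratio $x_k/x_j$ has positive time derivative there. Every interior strategy can be written uniquely as $\mathbf x=\alpha\mathbf b+(1-\alpha)\mathbf e_j$, where $\alpha\in(0,1)$, $\mathbf b\in\Delta^m$, $b_j=0$, and $b_k>0$ for $k\ne j$. Put $D=\sum_kb_kd_k$.

**Theorem 5.2.** *At every interior strategy, at least one ratio $x_k/x_j$ with $k\ne j$ has negative derivative. At the uniform strategy, all of them do. The strategy $\mathbf x$ is a bad initialization if and only if*

$$\alpha>\min_{k\ne j}\frac{1+b_kd_k/D}{1+b_k}.$$

*Bad initializations exist if and only if the gaps $d_k$, $k\ne j$, are not all equal.*

This is [2, Theorem 4.5] with one correction: the condition $m>2$ alone does not guarantee that bad initializations exist.

## 6 CONCLUSIONS AND FUTURE WORKS

The absence of interior attracting sets for SPGD follows from one identity, Equation (2), which writes the dynamics as a positive multiple of a sum of shears. The argument needs each agent's action payoffs to be independent of her own strategy. This fails in games with several states, where action values depend on the agent's future play. It would be interesting to know whether our weight can be combined with that of Geng et al. [6] in that setting.

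## A APPENDIX: PROOFS FOR SECTION 4

### A.1 Proof of Lemma 4.1

By Equation (2), $\rho F$ is a sum of fields $g\,\mathbf v$, one for each agent $i$ and each pair $j<k$. The vector $\mathbf v\in H^n$ equals $\mathbf e_j-\mathbf e_k$ in block $i$ and zero elsewhere, and

$$g=e^{\theta^{(i)}_j+\theta^{(i)}_k}\,\big(u^{(i)}_j-u^{(i)}_k\big)\prod_{h\ne i}Z(\boldsymbol\theta^{(h)})^2 .$$

Moving along $\mathbf v$ changes neither $\theta^{(i)}_j+\theta^{(i)}_k$ nor the other agents' parameters, so it does not change $g$. Every summand is thus a shear, and $\operatorname{div}(\rho F)=0$. Liouville's theorem gives the claim. ∎

### A.2 Proof of Theorem 4.2

Suppose that such a set is attracting. In parameter space it becomes a non-empty compact set $K\subset H^n$ that attracts an open set $U\supseteq K$. Let $K_\varepsilon$ be the $\varepsilon$-neighborhood of $K$, which is bounded and so has finite measure. Each point of $U$ lies in $\phi_{-t}(K_\varepsilon)$ for all large integers $t$. Fatou's lemma and Lemma 4.1 give

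$$\mu(U)\le\liminf_{t\to\infty}\mu\big(\phi_{-t}(K_\varepsilon)\big)=\mu(K_\varepsilon).$$

Letting $\varepsilon\downarrow0$ yields $\mu(U)\le\mu(K)<\infty$, so $\mu(U\setminus K)=0$. Since $U\setminus K$ is open and $\rho>0$, it follows that $U=K$. But a non-empty compact subset of the Euclidean space $H^n$ cannot be open. ∎

## B PROOFS FOR SECTION 5

In the notation of Section 5, the parameter dynamics read

$$\dot\theta_k=x_k(V-d_k),\qquad d_j=0. \tag{3}$$

Note that $V>0$ in the interior of the simplex.

### B.1 Proof of Theorem 5.1

Put $z_k=e^{-\theta_k}$ and $s(t)=\int_0^t Z(\boldsymbol\theta(r))^{-1}\,dr$. Equation (3) gives $\dot z_k=(d_k-V)/Z$. Hence $0<z_j(t)\le z_j(0)$, and

$$z_k(t)-z_j(t)=z_k(0)-z_j(0)+d_k\,s(t). \tag{4}$$

Suppose that the increasing function $s$ is bounded. By Equation (4), every $z_k$ is bounded above, so every $\theta_k$ is bounded below. As $\sum_k\theta_k=0$, the parameters are bounded, and so is $Z$. This forces $s(t)\to\infty$, a contradiction.

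Therefore $s(t)\to\infty$. For $k\neq j$, Equation (4) gives $z_k\to\infty$, and so $x_k/x_j=z_j/z_k\to0$. Thus $\mathbf x(t)\to\mathbf e_j$.

By Equation (1) and the symmetry of $\Psi$,

$$\dot V=-\|\Psi(\mathbf x)\mathbf u\|_2^2\le-(x_jV)^2<0.$$

Consequently $\frac{d}{dt}(1/V)\ge x_j^2\to1$. Since $c<1$, the difference $1/V(t)-c^2t$ tends to infinity, and it eventually exceeds $C_0$. ∎

### B.2 Proof of Theorem 5.2

By Equation (3),

$$\frac{d}{dt}\log\frac{x_k}{x_j}=\dot\theta_k-\dot\theta_j=(x_k-x_j)V-x_kd_k. \tag{5}$$

These quantities sum over $k$ to $-m\,x_jV<0$, so at least one is negative. At the uniform strategy they equal $-d_k/m$, which is negative for every $k\ne j$.

For $\mathbf x=\alpha\mathbf b+(1-\alpha)\mathbf e_j$ we have $V=\alpha D$. For $k\ne j$, the right-hand side of Equation (5) is then

$$\alpha\big[(\alpha(1+b_k)-1)D-b_kd_k\big].$$

It is positive exactly when $\alpha>(1+b_kd_k/D)/(1+b_k)$, which proves the characterization.

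This threshold is below $1$ exactly when $d_k<D$. Since $D$ is an average of the gaps $d_k$, $k\ne j$, with positive weights, such a $k$ exists if and only if these gaps are not all equal. ∎
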